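# THE POSSIBLE SUPREMA IN A MULTI-DIMENSIONAL SPACE AND THEIR CONJUGATE DUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A supremum in $\mathbb R^p$ is a least upper bound for some way of comparing vectors. We consider all comparisons, transitive or not, which are invariant under translations and dilations and monotone with respect to a given ordering cone with nonempty interior.

The first part classifies the suprema which exist for every nonempty set bounded above and are lower semicontinuous on compact convex sets. They are exactly the intersections of $k\le p$ weak suprema whose sets of weights are independent. For the nonnegative orthant we also classify, without semicontinuity, those which do not depend on the units of the objectives. They are given by rooted forests.

The second part proves strong conjugate duality for both classes, for convex problems with finitely many perturbation parameters under an interiority condition. It also determines exactly which comparisons admit matrix multipliers for all such problems.

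## CONTENTS

1. Introduction

Part I: Classification of Suprema in $\mathbb R^p$

2. Comparisons and least upper bounds
3. Convex cuts
4. Intersections of weak suprema
5. Lower semicontinuous suprema
6. Suprema independent of units

Part II: Conjugate Duality

7. Duality for a general comparison
8. Duality for comparisons independent of units
9. Conclusion

## 1. Introduction

In this paper we ask which notions of supremum can exist in $\mathbb R^p$, and which of them support a conjugate duality. Two such notions are well established. One is the supremum in a vector lattice, on which Zowe [4] based his duality theorem. The other is the weak supremum of Nieuwenhuis [5], Kawasaki [6] and Tanino ([1], [2], [3]).

Tanino selected the weak supremum by writing down three extensions of the inequality between real numbers. He tested the resulting least upper bounds, above all against the axiom of continuity: a nonempty set which is bounded above should have a supremum. His choice underlies the lattice approach of Löhne and Tammer [7] and much of the later duality theory (e.g. [8], [9]). However, a test of three candidates does not tell us what the other possibilities are.

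Complete answers are known when "is an upper bound of" is a vector ordering. Yudin [10] determined the finite-dimensional vector lattices with closed positive cone. Bonnice and Silverman [11] and To [12] proved that the least upper bound property is equivalent to the Hahn–Banach property. These theorems do not reach the weak supremum, because the relation $\not<$ is not transitive. We know of no earlier classification which covers it.

In the first part we drop transitivity and allow every monotone comparison invariant under translations and dilations. Our main result, Theorem 5.1, determines when the supremum satisfies the axiom of continuity and is lower semicontinuous on compact convex sets. This happens exactly when the comparison is a union of $k\le p$ open convex cones with independent sets of weights. The supremum is then the intersection of $k$ weak suprema. Tanino's supremum has $k=1$, the lattice supremum has $k=p$, and every intermediate value occurs.

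For the nonnegative orthant, Theorem 6.1 replaces semicontinuity by independence of the units of the objectives. It finds a second family of suprema, given by rooted forests.

In the second part we treat convex problems under an interiority condition. The axiom of continuity alone implies the existence of matrix multipliers. For both families above, the primal infimum equals the dual supremum. We also give necessary and sufficient conditions on a comparison for multipliers to exist. For example, they exist for majority rule among three objectives, and for no other quota rule except the two classical ones.

Several ingredients have precedents. Unions of convex cones represent nontransitive preferences in Hara, Ok and Riella [13]. Our independence condition is the "well separated" condition of transversal geometry (see [14]). Lemma 5.3 is a version of Naccache's theorem on the connectedness of efficient sets [15]. The recognition of a forest from nested sets is a standard argument (cf. Wolk [16]).

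# Part I: Classification of Suprema in $\mathbb R^p$

## 2. Comparisons and least upper bounds

In this section we describe the definitions to be classified. Let $D\subset\mathbb R^p$ be a closed convex pointed cone, and fix $e\in\operatorname{int}D$. We write $x\leqq y$ if $y-x\in D$. The normalized weights form the compact convex set

$$\Delta=\{\mu:\langle\mu,d\rangle\ge0\ \ \forall d\in D,\ \ \langle\mu,e\rangle=1\}.$$

For $K\subset\Delta$ we put $K^*=\{y:\langle\mu,y\rangle\ge0\ \ \forall\mu\in K\}$.

**Definition 2.1** A *comparison* is a nonempty set $C\subset\mathbb R^p\setminus\{0\}$ such that $tC=C$ for all $t>0$ and $C+D\subset C$. We say that $x$ *exceeds* $y$, and write $x\succ y$, if $x-y\in C$.

We do not assume that $C$ is convex or open, and $x\succ y$ and $y\succ x$ may both hold. Every comparison contains $\operatorname{int}D$, because $d-tc\in D$ for $d\in\operatorname{int}D$, $c\in C$ and small $t>0$. We put

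$$N=\mathbb R^p\setminus(-C).$$

Thus $x\not\succ y$ means $y-x\in N$. The set $N$ is a cone with $0\in N$, $N+D\subset N$ and $-e\notin N$.

**Definition 2.2** The sets of upper and lower bounds of $Y\subset\mathbb R^p$ are

$$U(Y)=\{b:y\not\succ b\ \ \forall y\in Y\},\qquad L(Y)=\{a:a\not\succ y\ \ \forall y\in Y\}.$$

We say that $Y$ is *bounded above* if $U(Y)\ne\emptyset$. If $Y$ is nonempty and bounded above, we define

$$\operatorname{Sup}Y=U(Y)\cap L(U(Y)).$$

We put $\operatorname{Sup}\emptyset=\{-\infty\}$, and $\operatorname{Sup}Y=\{+\infty\}$ if $U(Y)=\emptyset$. Finally, $\operatorname{Inf}Y=-\operatorname{Sup}(-Y)$.

The maps $U$ and $L$ reverse inclusions and satisfy $Y\subset LU(Y)$, $ULU=U$ and $L(-Y)=-U(Y)$. Hence $Y\cap U(Y)\subset\operatorname{Sup}Y$. Also $\operatorname{Inf}Y=L(Y)\cap UL(Y)$ when $Y$ and $L(Y)$ are nonempty. Every supremum in $\mathbb R^p$ is an *antichain*, that is, none of its points exceeds another.

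**Remark 2.1** The definitions (S1), (S2) and (S3) of [1] are the cases

$$C=\mathbb R^p\setminus(-D),\qquad C=D\setminus\{0\},\qquad C=\operatorname{int}D.$$

Whenever $C$ is an open convex cone, we call $\operatorname{Sup}$ the *weak supremum* for $C$.

**Definition 2.3** (1) The *axiom of continuity* holds if $\operatorname{Sup}Y\neq\emptyset$ for every nonempty $Y$ which is bounded above.

(2) $\operatorname{Sup}$ is *lower semicontinuous* if, whenever nonempty compact convex sets $Y_n$ converge to a compact set $Y$ in the Hausdorff metric, every point of $\operatorname{Sup}Y$ is a limit of points of $\operatorname{Sup}Y_n$.

A *cut* is a pair $(A,B)$ of nonempty sets with $B-A\subset N$. A point $s$ *fills* the cut if $s-A\subset N$ and $B-s\subset N$. The axiom of continuity holds if and only if every cut can be filled. Indeed, every point of $\operatorname{Sup}A$ fills $(A,B)$, and every point filling $(Y,U(Y))$ lies in $\operatorname{Sup}Y$.

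It may seem restrictive to start from a binary relation. The next proposition shows that such a relation is forced by rules of calculation which the weak supremum obeys (cf. [1], Section 4). Let $\bar{\mathbb R}^p=\mathbb R^p\cup\{\pm\infty\}$, with $-\infty\leqq y\leqq+\infty$ for all $y$.

**Proposition 2.1** *Let $\Sigma$ assign to each nonempty subset of $\bar{\mathbb R}^p$ either $\{+\infty\}$, $\{-\infty\}$ or a nonempty subset of $\mathbb R^p$. Put $\Sigma'Y=-\Sigma(-Y)$, and suppose that*

(O1) $\Sigma(\bigcup_iY_i)=\Sigma(\bigcup_i\Sigma Y_i)$;

(O2) $\Sigma(\Sigma'Y\cup\Sigma'Z)=\Sigma'Y$ *if* $Y\subset Z$;

(O3) $y\in\Sigma\{y\}$, *and* $Y\cap\Sigma Z\subset\Sigma Y$ *if* $Y\subset Z$;

(O4) $\Sigma(tY+a)=t\Sigma Y+a$ *for* $t>0$ *and* $a\in\mathbb R^p$;

(O5) $\Sigma\{x,y\}=\Sigma\{y\}$ *if* $x\leqq y$, *and* $\Sigma\{0\}\neq\mathbb R^p$.

*Then there is a comparison satisfying the axiom of continuity such that $\Sigma Y=\operatorname{Sup}Y$ for every nonempty $Y\subset\mathbb R^p$.*

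(Proof) Order the values of $\Sigma$ by putting $S\le T$ if $\Sigma(S\cup T)=T$. By (O1) this is a partial order, and $\Sigma Y$ is the join of the $\Sigma\{y\}$, $y\in Y$. By (O2) with $Y=Z$, the negative of a value is a value. If $S\le T$, then (O2) gives

$$-T=\Sigma'((-S)\cup(-T))\le\Sigma'(-S)=-S.$$

So negation reverses the order, and $\Sigma'Y$ is the meet of the $\Sigma'\{y\}$, $y\in Y$. Every value $S$ satisfies $\Sigma S=S=\Sigma'S$. We claim that

$$y\in S\iff\Sigma\{y\}\le S\le\Sigma'\{y\}.\tag{2.1}$$

The forward implication is now clear. Conversely, the inequalities give $\Sigma(S\cup\{y\})=S$ and $\Sigma(S\cup\Sigma'\{y\})=\Sigma'\{y\}\ni y$. Hence $y\in S$ by (O3).

For $x,y\in\mathbb R^p$, let $x\succ y$ mean that $\Sigma\{x\}\le\Sigma'\{y\}$ fails. By (O3)–(O5) and (2.1), this relation is given by a cone $C$ with $0\notin C$ and $C+D\subset C$. Moreover $b\in U(Y)$ if and only if $\Sigma Y\le\Sigma'\{b\}$.

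By (O5), the greatest and least values are $\{+\infty\}$ and $\{-\infty\}$. Let $Y\subset\mathbb R^p$ be nonempty and put $S=\Sigma Y$. Then $S\ne\{-\infty\}$, since $S\ge\Sigma\{y\}$ for $y\in Y$. If $S=\{+\infty\}$, then $U(Y)=\emptyset$.

Otherwise $S\subset U(Y)$ by (2.1), so $S$ is the meet of the $\Sigma'\{b\}$, $b\in U(Y)$. Hence $a\in LU(Y)$ if and only if $\Sigma\{a\}\le S$, and (2.1) gives $S=U(Y)\cap LU(Y)$. Finally $C\neq\emptyset$, since otherwise $\Sigma\{0\}=\mathbb R^p$. ∎

## 3. Convex cuts

In this section we draw the first consequences of the axiom of continuity. A cut $(A,B)$ is called *convex* if $A$ and $B$ are convex. A *maximal cone* is a convex cone, containing $0$, which is maximal among the convex cones contained in $N$. By Zorn's lemma, every convex subset of $N$ lies in a maximal cone.

A maximal cone $M$ contains $D$, since $M+D\subset N$. It also satisfies

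$$y+M\subset N\ \Longrightarrow\ y\in M,\tag{3.1}$$

since in that case $\mathbb R_+y+M$ is a convex cone in $N$.

We use Yudin's theorem [10]: *if a finite-dimensional vector lattice has a closed positive cone, then this cone is generated by a basis.*

**Proposition 3.1** *Every convex cut can be filled if and only if every maximal cone has the form $\{\mu_1,\dots,\mu_r\}^*$ with linearly independent $\mu_1,\dots,\mu_r\in\Delta$. In that case $C$ is open.*

(Proof) Suppose that the maximal cones have this form, and let $(A,B)$ be a convex cut. Then $B-A$ lies in a maximal cone $\{\mu_1,\dots,\mu_r\}^*$. Any solution of the equations $\langle\mu_j,s\rangle=\sup_{a\in A}\langle\mu_j,a\rangle$ fills the cut.

Conversely, suppose that convex cuts can be filled, and let $M$ be a maximal cone. Let $A$ be a nonempty set for which $B=\bigcap_{a\in A}(a+M)$ is nonempty. Then $(\operatorname{conv}A-M,\ B)$ is a convex cut, and $B+M=B$. If $s$ fills this cut, then (3.1) gives $s-A\subset M$ and $B-s\subset M$. Thus, in the preorder defined by $M$, every nonempty set with an upper bound has a least upper bound.

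Let $y\in\operatorname{cl}M$. Since $e\in\operatorname{int}M$, the set $\{-ty:t\ge0\}$ has the upper bound $e$ in this preorder. Let $s$ be a least upper bound. Then $s+y$ is also an upper bound, so $y\in M$. Hence $M$ is closed.

Any two points have an upper bound, because $M$ has interior points. Therefore $\mathbb R^p/(M\cap-M)$ is a vector lattice with closed positive cone. It is nonzero, since $-e\notin M$. By Yudin's theorem, $M$ is defined by linearly independent linear inequalities. These can be normalized to lie in $\Delta$, since $D\subset M$.

Finally, let $y\in\operatorname{cl}N$. The convex set $y+\operatorname{int}D$ lies in $N$, hence in a maximal cone. That cone is closed, so $y\in N$. ∎

## 4. Intersections of weak suprema

In this section we construct the suprema which appear in the main theorem.

**Definition 4.1** Nonempty compact convex sets $K_1,\dots,K_k\subset\Delta$, $k\ge1$, are *independent* if $\mu_1,\dots,\mu_k$ are linearly independent for every choice of $\mu_j\in K_j$. The associated comparison is

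$$C=C_1\cup\dots\cup C_k,\qquad C_j=\{y:\langle\mu,y\rangle>0\ \ \forall\mu\in K_j\}.\tag{4.1}$$

Necessarily $k\le p$. Two sets are independent exactly when they are disjoint. For any $D$ and any $k\le p$, small compact convex neighborhoods in $\Delta$ of $k$ linearly independent weights are independent.

**Theorem 4.1** *Let $C$ be given by (4.1) with independent $K_j$, and let $Y$ be nonempty and bounded above.*

*(1) $\operatorname{Sup}Y$ is the intersection of the weak suprema of $Y$ for $C_1,\dots,C_k$.*

*(2) $\operatorname{Sup}Y$ is nonempty and is a maximal antichain:*

$$\mathbb R^p=\operatorname{Sup}Y\cup(\operatorname{Sup}Y+C)\cup(\operatorname{Sup}Y-C).$$

*(3) On such sets $Y$, the map $\operatorname{Sup}$ is Lipschitz for the Hausdorff distance.*

(Proof) Let $\eta\in\{-1,1\}^k$. By independence, the convex hull of $\bigcup_j\eta_jK_j$ does not contain $0$. So there is a vector $v_\eta$ with

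$$\eta_j\langle\mu,v_\eta\rangle\ge1\qquad(\mu\in K_j,\ j=1,\dots,k).$$

Put $\kappa=\max_\eta|v_\eta|$ and $\beta=\max_{\eta,\ \mu\in\Delta}|\langle\mu,v_\eta\rangle|\ge1$. Define

$$f_j(x)=\inf_{y\in Y}\max_{\mu\in K_j}\langle\mu,x-y\rangle.$$

Then $f_j(x)<0$ if and only if $x\in Y-C_j$. Hence $U(Y)=\{x:f_j(x)\ge0\ \forall j\}$. Since $Y$ and $U(Y)$ are nonempty, each $f_j$ is finite, and

$$\min_{\mu\in K_j}\langle\mu,v\rangle\le f_j(x+v)-f_j(x)\le\max_{\mu\in K_j}\langle\mu,v\rangle.\tag{4.2}$$

(1) Suppose that $f_j(s)=0$ for all $j$. If $s-b\in C_j$, then $f_j(b)<0$ by (4.2). So $s$ exceeds no upper bound, and $s\in\operatorname{Sup}Y$.

Suppose instead that $s\in U(Y)$ and $f_j(s)>0$ for some $j$. Take $\eta_j=-1$ and $\eta_i=1$ for $i\ne j$. For small $t>0$, the point $s+tv_\eta$ is an upper bound exceeded by $s$. Consequently

$$\operatorname{Sup}Y=\{x:f_1(x)=\dots=f_k(x)=0\}.$$

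The same formula for the single set $K_j$ identifies $\{f_j=0\}$ with the weak supremum for $C_j$.

(2) Let $r=\max_j|f_j(x)|>0$. We shall find $s\in\operatorname{Sup}Y$ such that

$$|s-x|\le\kappa r\quad\text{and}\quad x-s\in C\cup(-C).\tag{4.3}$$

Fix $0<\delta<r/(2\beta)$. Put $x_0=x$ and $x_{n+1}=x_n-\delta v_{\eta(n)}$, where $\eta_j(n)=1$ if $f_j(x_n)\ge0$ and $\eta_j(n)=-1$ otherwise.

By (4.2), each step changes $f_j$ in the direction $-\eta_j(n)$ by an amount between $\delta$ and $\beta\delta$. So while $|f_j|>\beta\delta$, a step preserves the sign of $f_j$ and reduces $|f_j|$ by at least $\delta$. Once $|f_j|\le\beta\delta$, this inequality persists.

Let $l\ge1$ be the first index with $|f_j(x_l)|\le\beta\delta$ for all $j$. Then $r-l\beta\delta\le\beta\delta<r-(l-1)\delta$, and hence

$$r/(2\beta)\le l\delta\le r.$$

In particular $|x_l-x|\le\kappa r$. Choose $j$ with $|f_j(x_{l-1})|>\beta\delta$. Then $\eta_j(n)$ has one value $\epsilon$ for all $n<l$, so

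$$\epsilon\langle\mu,x-x_l\rangle\ge l\delta\ge r/(2\beta)\qquad(\mu\in K_j).$$

Let $\delta\to0$ along a sequence for which $j$ and $\epsilon$ are constant and $x_l$ converges. The limit $s$ is a common zero of the $f_i$ and satisfies (4.3).

(3) Replacing $Y$ by a set at Hausdorff distance $h$ changes each $f_j$ by at most $h\max_{\mu\in\Delta}|\mu|$. The assertion follows from the estimate in (4.3). ∎

## 5. Lower semicontinuous suprema

In this section we prove that there are no other examples.

**Theorem 5.1** *A comparison satisfies the axiom of continuity and has a lower semicontinuous supremum if and only if it has the form (4.1) with independent $K_1,\dots,K_k$.*

The "if" part follows from Theorem 4.1. For the converse, we assume the axiom of continuity and lower semicontinuity until the end of the proof. By Proposition 3.1, $N$ is closed. Let

$$\mathcal F=\{K\subset\Delta:K\text{ is nonempty, compact and convex, and }K^*\subset N\},$$

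with the Hausdorff metric. If two compact subsets $K,K'$ of $\Delta$ are at distance $h$, then

$$y\in K^*\ \Longrightarrow\ y+h|y|e\in K'^*.\tag{5.1}$$

Hence $\mathcal F$ is closed, and so compact. If $K,K'\in\mathcal F$ and $0\le t\le1$, then $(1-t)K+tK'\in\mathcal F$, because

$$((1-t)K+tK')^*\subset K^*\cup K'^*.$$

By Proposition 3.1, every maximal cone is $\sigma^*$ for a simplex $\sigma\subset\Delta$. Let $\mathcal M$ be the set of these simplices. By the bipolar theorem, every member of $\mathcal F$ contains a member of $\mathcal M$, and $\mathcal M$ is the set of inclusion-minimal members of $\mathcal F$. Let $V\subset\Delta$ be the closure of the set of all vertices of members of $\mathcal M$.

**Lemma 5.1** *If $Y$ is nonempty and compact, $s\in\operatorname{Sup}Y$ and $\mu\in V$, then $\langle\mu,s\rangle\le\max_{y\in Y}\langle\mu,y\rangle$.*

(Proof) Let $\sigma\in\mathcal M$ have vertices $\mu_i$. Choose $z$ with $\langle\mu_i,z\rangle=\max_{y\in Y}\langle\mu_i,y\rangle$ for all $i$. Then $z+\sigma^*\subset U(Y)$. Since $s\in LU(Y)$, we have $z-s+\sigma^*\subset N$. Hence $z-s\in\sigma^*$ by (3.1). This is the assertion for the vertices, and it passes to their limits. ∎

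The next lemma is the only place where semicontinuity is used. It allows us to exchange vertices between different simplices.

**Lemma 5.2** *There is $\varepsilon>0$ with the following property. If $F\subset V$ is finite and nonempty, and $\operatorname{conv}F$ is at distance less than $\varepsilon$ from a member of $\mathcal F$, then $\operatorname{conv}F\in\mathcal F$.*

(Proof) Otherwise, by compactness, there are finite sets $F_n\subset V$ such that $K_n=\operatorname{conv}F_n\notin\mathcal F$ and $K_n\to K\in\mathcal F$. Put

$$Y_n=\{y\in-K_n^*:|y|\le1\},\qquad Y=\{y\in-K^*:|y|\le1\}.$$

By (5.1), $Y_n\to Y$. Since $K^*\subset N$, we have $0\in Y\cap U(Y)\subset\operatorname{Sup}Y$. Hence for large $n$ there is $s\in\operatorname{Sup}Y_n$ with $|s|<1$.

Lemma 5.1, applied to the points of $F_n$, gives $s\in-K_n^*$. So for every $y\in K_n^*$ and small $t>0$, the point $s-ty$ lies in $Y_n$. As $s$ is an upper bound of $Y_n$, we obtain $ty\in N$. Thus $K_n^*\subset N$, a contradiction. ∎

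**Lemma 5.3** *$\mathcal M$ is connected.*

(Proof) Let $h_K$ denote the support function of $K$. For $K,T\in\mathcal F$ and $n\ge1$, put

$$\Phi_n(K,T)=\int_{|\theta|=1}\Big(\exp h_T(\theta)+n\max\{h_T(\theta)-h_K(\theta),0\}\Big)\,d\theta.$$

This function is continuous. In the variable $T$, it is strictly convex along Minkowski combinations and strictly increasing with respect to inclusion. Hence it has a unique minimizer $\pi_n(K)$ over $\mathcal F$, and $\pi_n(K)\in\mathcal M$. Uniqueness and compactness make $\pi_n$ continuous. Since $\mathcal F$ is connected, so is $\pi_n(\mathcal F)$.

Let $\sigma\in\mathcal M$. We have $\Phi_n(\sigma,\pi_n(\sigma))\le\Phi_n(\sigma,\sigma)$, and the right-hand side does not depend on $n$. So every limit point of $\pi_n(\sigma)$ is a member of $\mathcal F$ contained in $\sigma$. By minimality, $\pi_n(\sigma)\to\sigma$.

If $\mathcal M$ were the disjoint union of two nonempty relatively open sets, then $\pi_n(\mathcal F)$ would meet both for large $n$. This is impossible. ∎

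(Proof of Theorem 5.1) Call two points of $V$ equivalent if they are joined by a finite chain in $V$ with steps shorter than $\varepsilon$. Distinct classes are at distance at least $\varepsilon$. So there are finitely many classes $V_1,\dots,V_k$, each compact and relatively open in $V$.

By Lemma 5.2, if the convex hull of a finite list of points of $V$ belongs to $\mathcal F$, it remains in $\mathcal F$ when one point of the list is moved along such a chain.

Call a nonempty set $J\subset\{1,\dots,k\}$ *sufficient* if $\operatorname{conv}\{\nu_j:j\in J\}\in\mathcal F$ for some choice of $\nu_j\in V_j$. By the preceding remark, this then holds for every choice. The classes containing the vertices of any $\sigma\in\mathcal M$ form a sufficient set, since vertices in the same class can be moved to a common point.

For each minimal sufficient set $J$, put

$$\mathcal M_J=\{\sigma\in\mathcal M:\sigma\cap V_j\ne\emptyset\ \ \forall j\in J\}.$$

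These finitely many sets are closed in $\mathcal M$ and cover it.

Let $\sigma\in\mathcal M_J$, and choose $\nu_j\in\sigma\cap V_j$ for $j\in J$. The convex hull of these points belongs to $\mathcal F$, so it equals $\sigma$ by minimality. Hence the vertices of $\sigma$ are among the $\nu_j$. Their classes form a sufficient subset of $J$, which must be $J$ itself. Therefore $\sigma$ has exactly one vertex in each $V_j$, $j\in J$, and no other vertex. In particular, the sets $\mathcal M_J$ are pairwise disjoint.

By Lemma 5.3, $\mathcal M=\mathcal M_J$ for a single $J$. Every class contains a vertex, so $J=\{1,\dots,k\}$. We have proved two facts:

- every member of $\mathcal M$ has exactly $k$ vertices, one in each $V_j$;
- $\{\nu_1,\dots,\nu_k\}^*\subset N$ for every choice of $\nu_j\in V_j$.

Since $N$ is the union of the maximal cones, it follows that

$$N=\{y:\max_{\mu\in V_j}\langle\mu,y\rangle\ge0\ \text{ for }j=1,\dots,k\}.\tag{5.2}$$

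This is (4.1) with $K_j=\operatorname{conv}V_j$.

Finally, let $\mu_j\in K_j$. By (5.2), $\operatorname{conv}\{\mu_1,\dots,\mu_k\}$ belongs to $\mathcal F$, so it contains a simplex with $k$ vertices. Hence the $\mu_j$ are affinely independent. They are linearly independent because $\langle\mu_j,e\rangle=1$. ∎

We obtain two characterizations of weak suprema. In the first, transitivity is a conclusion.

**Corollary 5.1** *Let $C$ satisfy the axiom of continuity.*

*(1) If $\operatorname{Sup}$ is lower semicontinuous and $x\succ y$ excludes $y\succ x$, then $C$ is an open convex cone.*

*(2) If $\operatorname{Sup}Y$ contains the Pareto maximal points of every finite set $Y$, then $C=\operatorname{int}D$.*

(Proof) (1) If $k\ge2$, then $v_\eta\in C\cap(-C)$ whenever $\eta_1=1$ and $\eta_2=-1$. So $k=1$.

(2) If $x\in C\setminus D$, then $0$ is Pareto maximal in $\{0,x\}$ but is not an upper bound. So $\operatorname{int}D\subset C\subset D$, and $C$ is open by Proposition 3.1. ∎

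By Proposition 2.1, these conclusions apply to any operation obeying (O1)–(O5). If it is lower semicontinuous, then on sets bounded above it is an intersection of at most $p$ weak suprema. If it retains the Pareto maximal points of finite sets, then it is Tanino's supremum.

## 6. Suprema independent of units

In this section $D=\mathbb R^p_+$ and $e=(1,\dots,1)$, and we do not assume semicontinuity. We say that $C$ is *independent of units* if it is invariant under all positive diagonal matrices. Then $x\succ y$ depends only on the signs of the differences $x_i-y_i$.

If such a $C$ is open, the zero coordinates of a point of $C$ can be made negative without leaving $C$. Hence there is a nonempty family of nonempty, pairwise incomparable subsets of $\{1,\dots,p\}$, called *coalitions*, such that

$$x\succ y\iff x_i>y_i\text{ for all }i\text{ in some coalition}.$$

A *branch* of a rooted forest is the vertex set of a path from a root to a leaf.

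**Theorem 6.1** *For a comparison independent of units, the following are equivalent.*

*(1) The axiom of continuity holds.*

*(2) $C$ is open, and its coalitions are the branches of a rooted forest on a nonempty subset of $\{1,\dots,p\}$.*

*(3) If $Y$ is nonempty and bounded above, every point exceeded by a point of $Y$ is exceeded by a point of $\operatorname{Sup}Y$.*

*In that case $\operatorname{Sup}Y$ is a maximal antichain for every such $Y$.*

(Proof) (3)⇒(1) is clear, since $y\succ y-e$.

(1)⇒(2). The comparison is open by Proposition 3.1. Let $\mathcal C_i$ be the set of coalitions containing $i$. We claim that any two of these sets are nested or disjoint.

Otherwise there are indices $i_1,i_2$ and coalitions $S,T_1,T_2$ with

$$i_1,i_2\in S,\qquad i_1\in T_1\setminus T_2,\qquad i_2\in T_2\setminus T_1.$$

For $t\ge1$ and $l=1,2$, define

$$a^l_j(t)=\begin{cases}1/t&j=i_l,\\ t&j\in T_l\setminus\{i_l\},\\ -t&j\notin T_l,\end{cases}\qquad b_j(t)=\begin{cases}1/t&j\in\{i_1,i_2\},\\ -t&j\in S\setminus\{i_1,i_2\},\\ t&j\notin S.\end{cases}$$

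Consider the set of indices $j$ with $a^l_j(t)>b_j(t')$. It lies in $T_l\setminus\{i_l\}$ if $t\ge t'$, and in $S\setminus\{i_{3-l}\}$ if $t<t'$. In neither case does it contain a coalition. So the points $a^l(t)$ and the points $b(t')$ form a cut.

Suppose that $s$ fills this cut. For large $t$, the point $a^l(t)$ is greater than $s$ in every coordinate of $T_l\setminus\{i_l\}$. Hence $s_{i_l}\ge1/t>0$ for $l=1,2$. But then $s$ is greater than $b(t')$ in every coordinate of $S$ for large $t'$. This contradiction proves the claim.

Among the indices with $\mathcal C_i\ne\emptyset$, call $i$ an ancestor of $j$ if $\mathcal C_i\supsetneq\mathcal C_j$, or if $\mathcal C_i=\mathcal C_j$ and $i<j$. By the claim, the ancestors of an index form a chain. So we obtain a rooted forest.

A coalition $S$ is a chain and contains the ancestors of its elements. If $j$ is its last element, every coalition containing $j$ contains $S$, so $\mathcal C_j=\{S\}$. A descendant of $j$ would therefore belong to $S$. Thus $j$ is a leaf and $S$ is a branch. Conversely, every leaf belongs to a coalition, which must be the branch ending there.

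(2)⇒(3). Coordinates outside the forest play no role and may be deleted. We use induction on the number of vertices. For one vertex, (3) is the completeness of the real line.

Suppose that the forest is a disjoint union of two smaller forests. Let $Y^1,Y^2$ be the corresponding projections of $Y$. Then $U(Y)=U(Y^1)\times U(Y^2)$. Both factors are nonempty, so $\operatorname{Sup}Y=\operatorname{Sup}Y^1\times\operatorname{Sup}Y^2$. Now (3) follows from the induction hypothesis.

Otherwise the forest is a tree. Write points as $(t,x)$, where $t$ is the coordinate of the root. Then $(t,x)\succ(t',x')$ means that $t>t'$ and that $x\succ x'$ in the remaining forest. Put

$$Y_t=\{x:(t',x)\in Y\text{ for some }t'>t\},\qquad I=\{t:U(Y_t)\neq\emptyset\}.$$

We have $(t,b)\in U(Y)$ if and only if $b\in U(Y_t)$. The sets $U(Y_t)$ increase with $t$, so $I$ is a nonempty interval unbounded above. Let $(t_1,y)\in Y$ exceed $(t_0,w)$.

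First suppose that $w\notin U(Y_t)$ for some $t\in I$ with $t>t_0$. By induction, some $s\in\operatorname{Sup}Y_t$ exceeds $w$. The point $(t,s)$ is an upper bound of $Y$. It exceeds no upper bound $(t',b)$, because $t'<t$ implies $b\in U(Y_t)$. So $(t,s)\in\operatorname{Sup}Y$, and it exceeds $(t_0,w)$.

In the remaining case $I$ does not meet $(t_0,t_1)$, so $\tau=\inf I\ge t_1$. Moreover $w$ is an upper bound of $\bigcup_{t>\tau}Y_t=Y_\tau$. Let $w'$ be greater than $w$ in every coordinate. Then $(\tau,w')$ is an upper bound of $Y$ which exceeds $(t_0,w)$. It lies in $\operatorname{Sup}Y$, since no upper bound has root coordinate below $\tau$. This proves (3).

For the last assertion, let $x\notin\operatorname{Sup}Y$. If $x\notin U(Y)$, then (3) gives $s\in\operatorname{Sup}Y$ with $s\succ x$. If $x\notin LU(Y)$, apply (3) to $-U(Y)$, whose supremum is $-\operatorname{Sup}Y$. This gives $s\in\operatorname{Sup}Y$ with $x\succ s$. ∎

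**Remark 6.1** A single branch containing all objectives gives Tanino's supremum, and $p$ isolated vertices give the componentwise supremum.

The simplest branching example has root $1$ and leaves $2$ and $3$. Its supremum contains $(t,z)$ whenever $z$ is a finite componentwise supremum of $\{(y_2,y_3):y\in Y,\ y_1>t\}$. It thus records the ideal point of two objectives as a function of the level required in the other. Here $x\succ y$ excludes $y\succ x$, but $C$ is not convex. So semicontinuity cannot be omitted from Theorem 5.1 or Corollary 5.1 (1).

# Part II: Conjugate Duality

## 7. Duality for a general comparison

In this section $D$ and $C$ are again arbitrary, and we follow the perturbation scheme of [1]. Let $X$ be a real linear space and let $\varphi:X\times\mathbb R^m\to\mathbb R^p\cup\{+\infty\}$. The primal problem is

$$\text{(P)}\qquad\text{minimize }\varphi(x,0).$$

We call (P) *convex* if $\operatorname{dom}\varphi$ is convex and $\varphi$ is convex on it with respect to $\leqq$. We call it *regular* if

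$$0\in\operatorname{int}\{u:(x,u)\in\operatorname{dom}\varphi\text{ for some }x\}.$$

Let $Z$ be the set of finite values of $\varphi(\cdot,0)$, and put $\operatorname{Inf}(\mathrm P)=\operatorname{Inf}Z$. For a $p\times m$ matrix $\Lambda$, put

$$Z_\Lambda=\{\varphi(x,u)-\Lambda u:(x,u)\in\operatorname{dom}\varphi\}.$$

The conjugate map has the value $\varphi^*(0,\Lambda)=\operatorname{Sup}(-Z_\Lambda)$, and the dual problem is

$$\text{(D)}\qquad\underset{\Lambda}{\text{maximize}}\ -\varphi^*(0,\Lambda)=\operatorname{Inf}Z_\Lambda.$$

Let $H$ be the set of finite points of $\bigcup_\Lambda\operatorname{Inf}Z_\Lambda$, and put $\operatorname{Sup}(\mathrm D)=\operatorname{Sup}H$. Since $Z\subset Z_\Lambda$, we have the weak duality relations

$$L(Z_\Lambda)\subset L(Z),\qquad H\subset L(Z).\tag{7.1}$$

**Definition 7.1** A comparison has the *multiplier property* if $L(Z)=\bigcup_\Lambda L(Z_\Lambda)$ for every regular convex problem.

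The following is the counterpart of the theorem of Bonnice, Silverman and To for comparisons which need not be transitive.

**Theorem 7.1** *A comparison has the multiplier property if and only if every convex cut can be filled. In particular, the axiom of continuity implies the multiplier property.*

(Proof) Suppose that convex cuts can be filled, and let $y\in L(Z)$. The set $Z+D-y$ is convex and lies in $N$. By Proposition 3.1, it lies in a cone $\{\mu_1,\dots,\mu_r\}^*\subset N$ with linearly independent $\mu_j\in\Delta$.

The function $w_j(u)=\inf_x\langle\mu_j,\varphi(x,u)\rangle$ is convex, is less than $+\infty$ near $0$, and satisfies $w_j(0)\ge\langle\mu_j,y\rangle$. So it has a subgradient $\lambda_j$ at $0$ ([17], Theorems 7.2 and 23.4). By linear independence there is $\Lambda$ with $\Lambda^T\mu_j=\lambda_j$ for all $j$. Then

$$\langle\mu_j,\varphi(x,u)-\Lambda u-y\rangle\ge0\qquad\text{for all }j\text{ and all }(x,u)\in\operatorname{dom}\varphi.$$

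Hence $Z_\Lambda-y\subset N$, that is, $y\in L(Z_\Lambda)$.

Conversely, let $(A,B)$ be a convex cut, and consider the convex cone

$$Q=\{\alpha(b,1)-\alpha'(a,1):\alpha,\alpha'\ge0,\ a\in A,\ b\in B\}\subset\mathbb R^p\times\mathbb R.$$

Put $\varphi(x,u)=x$ on $Q$ and $\varphi=+\infty$ elsewhere. This problem is regular and convex, with $m=1$. Its set of values is $Z=\mathbb R_+(B-A)\subset N$, so $0\in L(Z)$. A multiplier for $0$ is a vector $s$ such that $x-us\in N$ on $Q$. In particular $B-s\subset N$ and $s-A\subset N$. ∎

**Theorem 7.2** *Let $C$ satisfy the axiom of continuity, and let (P) be regular and convex.*

*(1) Every finite point of $\operatorname{Inf}(\mathrm P)$ belongs to $-\varphi^*(0,\Lambda)$ for some $\Lambda$, and $\operatorname{Inf}(\mathrm P)\subset\operatorname{Sup}(\mathrm D)$.*

*(2) Suppose in addition that $\operatorname{Sup}$ is lower semicontinuous, or that $D=\mathbb R^p_+$ and $C$ is independent of units. Then*

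$$\operatorname{Inf}(\mathrm P)=\operatorname{Sup}(\mathrm D).$$

(Proof) If $L(Z)=\emptyset$, both sets equal $\{-\infty\}$ by (7.1). So assume that $L(Z)\neq\emptyset$.

(1) Let $y\in\operatorname{Inf}Z$. By Theorem 7.1, $y\in L(Z_\Lambda)$ for some $\Lambda$. By (7.1), $y\in UL(Z)\subset UL(Z_\Lambda)$. Hence $y\in\operatorname{Inf}Z_\Lambda\subset H$. Again by (7.1), $y\in U(H)$. Therefore $y\in\operatorname{Sup}H$.

(2) By Theorems 4.1 and 5.1 in the first case, and Theorem 6.1 in the second, $\operatorname{Inf}Z$ is a maximal antichain. It is contained in the antichain $\operatorname{Sup}H$, so the two coincide. ∎

For $C=\operatorname{int}D$ this is Tanino's duality theorem with finitely many perturbation parameters. For a lattice cone $D$ and $C=\mathbb R^p\setminus(-D)$, it is duality in the sense of Zowe.

## 8. Duality for comparisons independent of units

In this section $D=\mathbb R^p_+$, and we make the criterion of Theorem 7.1 explicit.

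**Definition 8.1** Distinct coalitions $S_1,\dots,S_r$ form a *double cover* of a set $W\subset\{1,\dots,p\}$ if the sets $S_j\cap W$ are pairwise incomparable and the coalitions can be divided into two nonempty groups, each of which covers $W$.

**Theorem 8.1** *A comparison independent of units has the multiplier property if and only if it is open and no family of its coalitions forms a double cover of any set.*

(Proof) Openness is necessary by Theorem 7.1 and Proposition 3.1, so we assume it.

Suppose that there is no double cover, and let $(A,B)$ be a convex cut. For each coalition $S$, the set $B-A$ misses the open convex cone $\{y:y_i<0\ \forall i\in S\}$. Separation gives a nonzero vector $\mu\geqq0$ which is supported in $S$ and is nonnegative on $B-A$.

Choose a smallest set $\mu_1,\dots,\mu_k$ of nonzero nonnegative vectors, each nonnegative on $B-A$, such that every coalition contains the support of one of them. Then $\{\mu_1,\dots,\mu_k\}^*\subset N$. By minimality, for each $j$ some coalition $S_j$ contains the support of $\mu_j$ and of no other $\mu_i$.

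Suppose that $\sum_jc_j\mu_j=0$ nontrivially, and let $W$ be the union of the supports with $c_j\neq0$. The supports with $c_j>0$ cover $W$, and so do those with $c_j<0$. The corresponding sets $S_j\cap W$ are pairwise incomparable by the choice of $S_j$. This is a double cover, contrary to assumption.

So the $\mu_j$ are linearly independent. A solution of $\langle\mu_j,s\rangle=\sup_{a\in A}\langle\mu_j,a\rangle$ then fills the cut.

Conversely, let $S_1,\dots,S_r$ be a double cover of $W$. Choose nonnegative vectors $\mu_{S_j}$ with support exactly $S_j\cap W$, whose sum over each of the two groups is the indicator vector of $W$. For every other coalition $T$, let $\mu_T$ be the indicator vector of $T$. Put $c_{S_1}=1$, and $c_T=0$ for all other coalitions. The polyhedra

$$A=\{a:\langle\mu_T,a\rangle\le c_T\ \ \forall T\},\qquad B=\{b:\langle\mu_T,b\rangle\ge c_T\ \ \forall T\}$$

form a convex cut. Suppose that $s$ fills it.

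For $T\ne S_j$, the support of $\mu_T$ is not contained in $S_j$. If $\langle\mu_{S_j},s\rangle<c_{S_j}$, we can therefore obtain a point of $A$ by raising the coordinates of $s$ in $S_j$ slightly and lowering the others sufficiently. This point exceeds $s$, which is impossible. The opposite inequality is excluded in the same way by using $B$.

Hence $\langle\mu_{S_j},s\rangle=c_{S_j}$ for all $j$. Summing over the two groups gives $1=0$. So the cut cannot be filled. ∎

**Corollary 8.1** *Let $1\le q\le p$, and let $x\succ y$ mean that $x_i>y_i$ for at least $q$ indices. The multiplier property holds exactly when $q=1$, $q=p$, or $(p,q)=(3,2)$. The axiom of continuity holds exactly when $q=1$ or $q=p$.*

(Proof) The cases $q=1$ and $q=p$ are forests. In a double cover each group has at least two members, since no $S_j\cap W$ can equal $W$. So the three coalitions for $(p,q)=(3,2)$ admit none. They are not the branches of a forest, since no index belongs to only one of them.

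If $2\le q\le p-2$, adjoin the same $q-2$ further indices to each of $\{1,2\},\{3,4\}$ and $\{2,3\},\{1,4\}$. This gives a double cover of $\{1,2,3,4\}$. If $q=p-1$ and $p\ge4$, any four coalitions form a double cover of $\{1,\dots,p\}$. In these cases the multiplier property fails, and hence so does the axiom of continuity. ∎

## 9. Conclusion

We have studied least upper bounds for all monotone comparisons on $\mathbb R^p$ which are invariant under translations and dilations. The suprema which satisfy the axiom of continuity and are lower semicontinuous are exactly the intersections of at most $p$ independent weak suprema. For the nonnegative orthant, those which satisfy the axiom and are independent of units are exactly the suprema given by rooted forests. Among all which satisfy the axiom, Tanino's is the only one that retains the Pareto maximal points of every finite set.

Both families have a strong conjugate duality for regular convex problems. The existence of multipliers is equivalent to the axiom of continuity for convex cuts, and majority rule among three objectives shows that this is strictly weaker than the full axiom.

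Two questions are not settled here. We have not classified the suprema which are neither lower semicontinuous nor independent of units. We have also not determined which independent families satisfy the rule (O1).
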